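# GAUSSIAN SUPREMA AND EXTREME TERMS IN EMPIRICAL PROCESSES WITH UNBOUNDED ENVELOPES

Claude

*Autonomous unpublished manuscript*

Let $X_1,\dots,X_n$ be independent and let $\mathcal F$ be a countable class of VC type with envelope $F$. For every $q\ge2$, the supremum of the centered sums over $\mathcal F$ can be coupled with the corresponding Gaussian supremum with mean error at most a constant times $(\sum EF^q(X_i))^{1/q}$. The constant depends only on $q$ and the VC characteristics. There is no logarithmic factor and no condition on the variances. For i.i.d. observations, the worst-case order of the error is determined for every square integrable distribution of $F$.

Two consequences are obtained for i.i.d. samples. For normings that are regularly varying with exponent in $(0,1/2)$, an integral test decides whether all a.s. upper limits of the drifted increments agree with those of the Kiefer process. When the variances are negligible and the envelope has polynomial tails, a supremum over a VC-subgraph class of dimension $r$ is asymptotically a Gaussian supremum perturbed by at most $r$ observations. Weighted sup-norms of kernel density estimators are treated as an application.

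**1. Introduction.** Limit theorems for the sup-norm of a curve estimator usually rest on replacing an empirical process by a Gaussian one. When the summands are unbounded, a few large observations can spoil this replacement. This paper determines how large their effect can be.

The problem is suggested by a theorem of Giné, Koltchinskii and Zinn (2004). Let $\hat f_n(t)=(nh_n^d)^{-1}\sum_{i\le n}K((X_i-t)/h_n)$ be the kernel estimator of a density $\varrho$ on $\mathbf R^d$, let $\Psi$ be a possibly unbounded weight, and set $a_n=(2nh_n^d|\log h_n^d|)^{1/2}$. Under regularity conditions on $\varrho$, $\Psi$, $K$ and $h_n$, and a tail condition on $\Psi(X)$, they proved that
$$\frac{nh_n^d}{a_n}\|\Psi(\hat f_n-E\hat f_n)\|_\infty=\Big(\|K\|_2\|\Psi\varrho^{1/2}\|_\infty\Big)\vee\max_{i\le n}\frac{\|K\|_\infty\Psi(X_i)}{a_n}+o_p(1).\tag{1.1}$$
They also showed that the left side tends a.s. to the first term exactly when $\sum\Pr\{\Psi(X)>a_n\}<\infty$. Giné, Koltchinskii and Sakhanenko (2004) studied convergence in distribution, and Dony and Einmahl (2006) obtained versions uniform in the bandwidth.

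The first term in (1.1) is what a Gaussian process would give. So the departure from Gaussian behavior is no larger than a single summand. The proof of (1.1) draws this conclusion from the localization of $K$ and the regularity of $\varrho$ and $\Psi$.

Our first question is whether the same is true of general empirical processes. For sums of real variables with $q$ moments, an error of order $n^{1/q}$ is provided by Komlós, Major and Tusnády (1976) and Sakhanenko (1985). No such coupling of whole processes is possible for VC classes: for balls in $[0,1]^d$ the error is at least of order $n^{1/2-1/(2d)}$ [Beck (1985)]. Chernozhukov, Chetverikov and Kato (2014, 2016) therefore coupled the suprema only. For a fixed class of VC type and $q\ge4$, their error, for unnormalized sums, is of order
$$n^{1/3}(\log n)^{2/3}+n^{1/q}\log n.\tag{1.2}$$
Sharp or nearly sharp rates in Kolmogorov distance for maxima of $N$ standardized sums are due to Chernozhukov, Chetverikov, Kato and Koike (2026), Lopes and Masini (2026) and He and Cheng (2026). Under $q$ moments the sharp rate contains the factor $(\log N)^{1-1/q}$, which becomes a power of $\log n$ when a VC class is discretized. These bounds also deteriorate with the smallest variance, and in (1.1) the variances are not bounded below.

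We show that (1.2) can be replaced by $n^{1/q}$ for every $q\ge2$ and every class of VC type. The observations need not be identically distributed, and any drift is allowed (Theorem 3.1). In the i.i.d. case, if $F^*$ is the decreasing rearrangement of a square integrable envelope, the worst-case error has the exact order
$$R_n=\Big(n\int_0^{1/n}F^*(s)^2\,ds\Big)^{1/2}+\int_{1/n}^1F^*(s)\,\frac{ds}{s}\tag{1.3}$$
(Theorem 3.3). For tails that are regularly varying with exponent less than $-2$, this is the order of $\max_{i\le n}F(X_i)$. The error is always the mean distance between the two suprema; the processes themselves are not coupled.

The second question is whether the integral test and the form of (1.1) are also general. For normings with exponent in $(0,1/2)$, the test on the envelope transfers all a.s. upper limits of drifted increments from the Kiefer process, and it is necessary for this (Theorem 4.1). Under negligible variances and polynomial tails, the number of observations that can act together on the supremum is at most the VC-subgraph dimension (Theorem 5.1). For compactly supported kernels only one observation acts. This gives a version of (1.1) under two conditions on the envelope, with no continuity or positivity assumptions (Corollary 5.4).

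The proof slices the sample space according to the size of $F$, an old device [see Alexander (1987)], and makes the slices independent. A slice containing about $k$ observations is then replaced by a Gaussian process, with all other slices acting as a drift. This costs its height times $\log k$, and for polynomial tails these costs form a convergent series.

*Assumptions and notation.* For a vector $x$, $|x|=\max_j|x_j|$. Unless otherwise indicated, $C$ and $c$ are positive absolute constants that may change from line to line. The class $\mathcal F$ is a countable set of measurable functions on a space $\mathcal X$, with finite measurable envelope $F$, and satisfies the following condition:

(VC) There are $A\ge e$ and $v\ge1$ such that $N(\mathcal F,L_2(Q),\varepsilon\|F\|_{L_2(Q)})\le(A/\varepsilon)^v$ for $0<\varepsilon\le1$ and all finite measures $Q$ with $0<QF^2<\infty$.

We set $V=v\log A$. Condition (VC) passes, with the same constants, to subclasses and to products with a fixed function. With other constants it passes to unions and products of two classes. It holds, for any envelope, if $\mathcal F$ is VC-subgraph of dimension $r$, meaning that the sets $\{(x,u):f(x)>u\}$ shatter at most $r$ points. For these facts, and for symmetrization, contraction and Dudley's entropy bound, see van der Vaart and Wellner (1996).

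The variables $X_i$ are independent with laws $P_i$. Except in Section 5, $P_iF^2<\infty$. With independent white noises $W_i$ of intensities $P_i$, put
$$S_nf=\sum_{i\le n}(f(X_i)-P_if),\qquad G_nf=\sum_{i\le n}(W_i(f)-W_i(1)P_if).$$
Let $\mathcal W(Z,Z')$ be the minimum of $E|Z-Z'|$ over all couplings. It equals the supremum of $Eh(Z)-Eh(Z')$ over 1-Lipschitz functions $h$. For processes $Y,Y'$ indexed by $\mathcal F$, define
$$\Delta(Y,Y')=\sup_{\mathcal G,\,b}\ \mathcal W\Big(\max_{f\in\mathcal G}(b(f)+Yf),\ \max_{f\in\mathcal G}(b(f)+Y'f)\Big),$$
where $\mathcal G$ ranges over finite subclasses and the drift $b$ over all real functions. By monotone convergence, $\Delta(S_n,G_n)$ also bounds the distance between the suprema over $\mathcal F$ when $b$ is bounded above. The norm $\|Y\|_{\mathcal F}=\sup_f|Yf|$ is covered by using $\mathcal F\cup(-\mathcal F)$.

The distance $\Delta$ satisfies the triangle inequality, and $\Delta(Y,Y')\le E\|Y-Y'\|_{\mathcal F}$ under any coupling. If the $Y_j$ are independent, and so are the $Y_j'$, then
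$$\Delta\Big(\sum_jY_j,\sum_jY_j'\Big)\le\sum_j\Delta(Y_j,Y_j').\tag{1.4}$$
To see this, replace one term at a time and include the others in the drift.

**2. The bounded case.** We need a bound for maxima of bounded sums in which small variances play no role.

PROPOSITION 2.1. *Let $\xi_1,\dots,\xi_n$ be independent centered vectors in $\mathbf R^N$ with $|\xi_i|\le1$. Let $\gamma_i$ be independent centered Gaussian vectors with the same covariances, and let $\sigma^2=\max_j\sum_iE\xi_{ij}^2$. Then*
$$\Delta\Big(\sum\xi_i,\sum\gamma_i\Big)\le C\log(N(2+\sigma)).$$

The logistic smoothing below is that of Chernozhukov, Chetverikov, Kato and Koike (2026). Log-concavity of the partial derivatives is exploited by Lopes and Masini (2026) and He and Cheng (2026), and (2.3) is a form of the implicit entropy correction of He and Cheng. Here we integrate over all levels of the maximum. This yields the identity (2.2), which takes the place of their boundary estimates and of their assumption on the variances.

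Let $M(y)=\log\sum_je^{y_j}+\Lambda$, with $\Lambda$ standard logistic, and let $u(y)=1-(1+\sum_je^{y_j})^{-1}$. Then $u(y-m\mathbf 1)=\Pr\{M(y)>m\}$, where $\mathbf 1=(1,\dots,1)$. Let $\mathcal U$ be the set of functions $Eu(\cdot+\gamma)$ with $\gamma$ centered Gaussian. For $U\in\mathcal U$ write $p_j=\partial_jU$ and $\ell_j=\log p_j$. Then $0<p_j\le1$, $\ell_j$ is concave, and
$$|D\ell_j[x]|\le3|x|,\qquad|D^k\ell_j[x_1,\dots,x_k]|\le C|x_1|\cdots|x_k|,\quad k\le4.\tag{2.1}$$
For $U=u$ this is read from $\ell_j=y_j-2\log(1+\sum_ke^{y_k})$. Gaussian convolution preserves log-concavity [Prékopa (1973)]. It also preserves the bounds $|D^kp_j[x_1,\dots,x_k]|\le C_kp_j|x_1|\cdots|x_k|$, with $C_1=3$, and these give (2.1) in general.

Call a $C^1$ curve $w:\mathbf R\to\mathbf R^N$ *admissible* if $1/2\le-w_j'\le3/2$ for all $j$. For such a curve write
$$\langle g\rangle=\int\sum_j(p_jg_j)(w(m))\,dm,\qquad I(U,w,x)=\langle(D\ell[x])^2\rangle.$$
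In the next two lemmas, $U\in\mathcal U$, $\xi$ is a centered vector with $|\xi|\le1$, $\xi'$ is an independent copy of $\xi$, $\gamma$ is centered Gaussian with the same covariance, and $U_s=EU(\cdot+\sqrt s\,\gamma)$.

LEMMA 2.2. *If $w$ is admissible, then:*

(a) $\langle|D^2\ell[x,x]|\rangle\le3I(U,w,x)$ *and* $\int\sum_j|D^2p_j(w(m))[x,x]|\,dm\le4I(U,w,x)$;

(b) $I(U,w+e,x)\le CI(U,w,x)$ *for every constant vector $e$ with* $|e|\le1$;

(c) $EI(U_s,w,\xi)\le C\,EI(U,w,\xi)$ *and* $\partial_jU_s\le C\partial_jU$ *for* $0\le s\le1$.

PROOF. As $m$ increases, $U(w(m)+tx)$ decreases from 1 to 0. Hence
$$\int\sum_j(-w_j'(m))\,p_j(w(m)+tx)\,dm=1\qquad\text{for all }t.\tag{2.2}$$
In particular $\langle1\rangle\le2$, which with (2.1) justifies the differentiations below. Differentiate (2.2) twice at $t=0$. We have $D^2p_j[x,x]=p_j((D\ell_j[x])^2+D^2\ell_j[x,x])$, where the last term is nonpositive. Since the weights lie in $[1/2,3/2]$, (a) follows.

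The derivative of $I(U,w+te,x)$ in $t$ is $\langle D\ell[e](D\ell[x])^2+2D\ell[x]D^2\ell[e,x]\rangle$, computed on $w+te$. Concavity and (2.1) give $(D^2\ell_j[e,x])^2\le C|D^2\ell_j[x,x]|$. By Cauchy–Schwarz and (a), the derivative is at most $CI(U,w+te,x)$, and Gronwall's lemma gives (b).

For (c), let $\ell_j$ refer to $U_s$. The heat equation reads
$$\partial_s\ell_j=\tfrac12E\{(D\ell_j[\xi'])^2+D^2\ell_j[\xi',\xi']\}.$$
Thus $|\partial_s\ell_j|\le C$, which proves the second assertion. For $|x|\le1$, the function $g(t)=-D^2\ell_j(y+tx)[\xi',\xi']$ is nonnegative and $|g''|\le C$, so $g'^2\le2Cg$. Differentiating the heat equation in the direction $x$, we therefore get
$$(\partial_sD\ell_j[x])^2\le CE\{(D\ell_j[\xi'])^2+|D^2\ell_j[\xi',\xi']|\}.$$
By (a) and Cauchy–Schwarz,
$$\frac d{ds}EI(U_s,w,\xi)=E\big\langle\partial_s\ell\,(D\ell[\xi])^2+2D\ell[\xi]\,\partial_sD\ell[\xi]\big\rangle\le C\,EI(U_s,w,\xi),$$
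and Gronwall's lemma applies again. □

Fix $\kappa\in\{-1,1\}$ and $\lambda=1/9$. For $U\in\mathcal U$ define
$$\hat U(y)=\inf_{z\in\mathbf R^N}\Big\{\kappa U(y-\kappa z)+\lambda\sum_je^{z_j/\lambda}\Big\}.\tag{2.3}$$
By (2.1), the map $z\mapsto\lambda\ell(y-\kappa z)$ is a contraction with constant $1/3$. Its fixed point $z^*(y)$ is smooth and $1/2$-Lipschitz in $y$, and has nonpositive coordinates.

The $j$th partial derivative of the expression in braces has the sign of $z_j-\lambda\ell_j(y-\kappa z)$. If $|z_j-z_j^*|=|z-z^*|>0$, this is the sign of $z_j-z_j^*$. So the minimum over any cube centered at $z^*$ is attained at $z^*$, and $z^*$ attains the infimum. Since $U$ is increasing, $\hat U\ge\kappa U$.

If $U=Eu(\cdot+\gamma)$ and the coordinates of $\gamma$ have variances at most $\sigma^2$, then
$$0\le\int(\hat U-\kappa U)(y-m\mathbf 1)\,dm\le C\log(N(2+\sigma)).\tag{2.4}$$
Indeed, $M=M(y+\gamma)$ has variance at most $\sigma^2+C$ by the Gaussian Poincaré inequality. At the point $y-m\mathbf 1$, take $z=-t(m)\mathbf 1$ in (2.3), where
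$$t(m)=\lambda\log(N(1+\sigma))+\lambda|m-EM|/(1+\sigma).$$
The exponential term integrates to $2\lambda$. The rest of the integrand is at most $\Pr\{|M-m|\le t(m)\}\le\Pr\{|M-m|\le2t(M)\}$, whose integral is $4Et(M)$. This proves (2.4).

LEMMA 2.3. *There is an absolute $\varepsilon\in(0,1)$ such that, if $|\xi|\le\varepsilon$ and $g$ is measurable with $1\le g\le3$, then for all $y$,*
$$\int g(m)\{E\hat U_0(y+\xi-m\mathbf 1)-\hat U_1(y-m\mathbf 1)\}\,dm\le0.$$

PROOF. Let $z=z(m)$ be the minimizer for $\hat U_1(y-m\mathbf 1)$. The curve $w(m)=y-m\mathbf 1-\kappa z(m)$ is admissible. Let $p_j$ and $\ell_j$ refer to $U_0$, evaluated at $w$ unless another argument is shown. Put
$$J=EI(U_0,w,\xi),\qquad\zeta_j=\theta D\ell_j[\xi],$$
with $\theta\le1/27$ to be chosen. Then $E\zeta=0$ and $|\zeta|\le3\theta\varepsilon\le\lambda$. Using $z+\zeta$ in (2.3), we bound the expression in braces by $E(T_1+T_2+T_3)$, where
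$$T_1=\kappa\{U_0(w+\xi)-U_1(w)\},\qquad T_2=\kappa\{U_0(w+\xi-\kappa\zeta)-U_0(w+\xi)\},$$
$$T_3=\lambda\sum_je^{z_j/\lambda}(e^{\zeta_j/\lambda}-1).$$

For $T_1$, put $r=\sqrt{1-s}$. Since $E\xi=0$,
$$\frac d{ds}EU_s(w+r\xi)=\frac12\int_0^1E\{D^2U_s(w+r\xi')-D^2U_s(w+tr\xi)\}[\xi,\xi]\,dt.$$
The two arguments differ by a vector $e$ with $|e|\le2\varepsilon$, and $D^3U_s[e,\xi,\xi]=\sum_je_jD^2\partial_jU_s[\xi,\xi]$. The three parts of Lemma 2.2 give $\int g|ET_1|\,dm\le C\varepsilon J$.

For $T_2$, note that the Hessian $(\partial_kp_j)$ is symmetric and that $\sum_k|\partial_kp_j|\le3p_j$ at every point. Taylor's formula and (2.1) then give
$$T_2\le-\sum_jp_j(w+\xi)\zeta_j+C\sum_jp_j\zeta_j^2.$$
Write $p_j(w+\xi)=p_j+p_jD\ell_j[\xi]+R_j$. By Lemma 2.2(a) and (b), $\int\sum_j|R_j|\,dm\le CI(U_0,w,\xi)$. Hence $\int gET_2\,dm\le(-\theta+C\theta\varepsilon+C\theta^2)J$.

Finally, $e^{z_j/\lambda}=\partial_jU_1(w)\le Cp_j$, and $e^x-1\le x+x^2$ for $|x|\le1$. So $\int gET_3\,dm\le C\theta^2J$.

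The total is at most $(-\theta+C\theta^2+C\varepsilon)J$. Choose first $\theta$ and then $\varepsilon$ small enough. □

PROOF OF PROPOSITION 2.1. After rescaling we may assume $|\xi_i|\le\varepsilon$. Let $1\le h'\le3$, let $U^i=Eu(\cdot+\sum_{k>i}\gamma_k)$, and set
$$\Phi_i(y)=\int h'(m)\{\hat U^i(y-m\mathbf 1)-\kappa1_{\{m<0\}}\}\,dm.$$
Applying Lemma 2.3 $n$ times gives $E\Phi_n(b+\sum\xi_i)\le\Phi_0(b)$. With $\kappa U^i$ in place of $\hat U^i$, the integral equals $\kappa\{Eh(M(y+\sum_{k>i}\gamma_k))-h(0)\}$. So (2.4), used for both values of $\kappa$, yields
$$\Big|Eh\Big(M\Big(b+\sum\xi_i\Big)\Big)-Eh\Big(M\Big(b+\sum\gamma_i\Big)\Big)\Big|\le C\log(N(2+\sigma)).$$
Every 1-Lipschitz function is a difference of two such functions $h$, and $E|M(y)-\max_jy_j|\le\log N+2$. □

We shall often use the following standard bound. Let $\mu_i$ be independent random linear functionals on the span of $\mathcal F$, and suppose that $(\mu_ig)^2\le Q_ig^2$ on this span for some random finite measures $Q_i$. Symmetrization and Dudley's bound in $L_2(\sum Q_i)$ give
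$$E\Big\|\sum_i(\mu_i-E\mu_i)\Big\|_{\mathcal F}\le C\Big(V\sum_iEQ_iF^2\Big)^{1/2}.\tag{2.5}$$
From this and Dudley's bound for $G_n$,
$$E\|S_n\|_{\mathcal F}+E\|G_n\|_{\mathcal F}\le C\Big(V\sum_iP_iF^2\Big)^{1/2}.\tag{2.6}$$

PROPOSITION 2.4. *If $F\le H$ and $\sum_iP_iF^2\le kH^2$, then $\Delta(S_n,G_n)\le CHV\log(2+k/V)$.*

PROOF. Take $H=1$ and $\mathcal F$ finite, and put $L=V\log(2+k/V)$. By (VC) there is a map $\pi:\mathcal F\to\mathcal F$ with at most $(A(1+\sqrt{k/V}))^v$ values such that $\sum_iP_i(f-\pi f)^2\le4V$. Give each value $g$ of $\pi$ the drift $\max\{b(f):\pi f=g\}$. Proposition 2.1 then shows that $\Delta(S_n\circ\pi,G_n\circ\pi)\le CL$.

The class $\mathcal D=\{f-\pi f\}$ is handled as in Giné and Guillou (2001). With independent random signs $\epsilon_i$, let
$$R=E\Big\|\sum_i\epsilon_i\delta_{X_i}\Big\|_{\mathcal D},\qquad\tau^2=\max_{g\in\mathcal D}\sum_ig^2(X_i).$$
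Symmetrization and contraction give $E\tau^2\le4V+CR$. Dudley's bound, followed by the Cauchy–Schwarz and Jensen inequalities, gives
$$R\le CE\Big[(\tau+\sqrt V)\Big\{V\log\Big(2+\sum_iF^2(X_i)/V\Big)\Big\}^{1/2}\Big]\le C\sqrt{(V+R)L}.$$
Thus $E\|S_n\|_{\mathcal D}\le2R\le CL$. Dudley's bound also gives $E\|G_n\|_{\mathcal D}\le C\sqrt{VL}\le CL$. □

**3. Unbounded envelopes.** The following inequality is the main result.

THEOREM 3.1. *Assume* (VC). *Let $q\ge2$, and let $u>0$ satisfy*
$$\sum_{i\le n}E\min\{(F(X_i)/u)^2,(F(X_i)/u)^q\}\le V.$$
*Then $\Delta(S_n,G_n)\le Cq^2Vu$. In particular,*
$$\Delta(S_n,G_n)\le Cq^2V^{1-1/q}\Big(\sum_{i\le n}EF^q(X_i)\Big)^{1/q}.\tag{3.1}$$

An observation that falls in one slice of $\mathcal X$ cannot fall in another, so (1.4) does not apply directly to slices. The next lemma removes this dependence when one slice carries most of the mass.

LEMMA 3.2. *Let $P$ be a probability measure, let $E_0,\dots,E_k$ be a measurable partition of $\mathcal X$, and let $\rho=1-P(E_0)$. One can construct $X$ and independent $X^0,\dots,X^k$, all with law $P$, so that*
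$$\mu g=g(X)-\sum_j(g1_{E_j})(X^j)$$
*satisfies $(\mu g)^2\le Qg^2$ for a random measure $Q$ with $EQF^2\le6\rho PF^2$. The same holds for the difference of suitably coupled centered Gaussian processes having the covariances of the two terms.*

PROOF. Let $\pi_j=P(E_j)$, and ignore null cells. Take independent variables $Y_j$ with laws $P(\cdot\,|E_j)$ and Bernoulli variables $\eta_j$ with means $\pi_j$. Put $D=\sum_{j\ge1}\eta_j$.

If $D\ge1$, let $J$ be the first $j\ge1$ with $\eta_j=1$. This assigns to $j$ a probability between $\pi_j(1-\rho)$ and $\pi_j$. On $\{D=0\}$, choose $J$ by an independent randomization, so that $\Pr\{J=j\}=\pi_j$ for all $j\ge0$. Note that $J$ and $D$ are independent of $\eta_0$. Set $X=Y_J$. Set $X^j=Y_j$ if $\eta_j=1$, and otherwise draw $X^j$ independently from $P(\cdot\,|E_j^c)$.

With $d_j=1_{\{J=j\}}-\eta_j$ we have $\mu g=\sum_jd_jg(Y_j)$ and $\sum_j|d_j|\le2+D$. So we may take $Q=(2+D)\sum_j|d_j|\delta_{Y_j}$, and it suffices to prove
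$$E(2+D)|d_j|\le6\rho\pi_j.$$
For $j\ge1$, $d_j\ne0$ requires either $D=0$ and $J=j$, or $\eta_j=1$ and $D-\eta_j\ge1$. The first case contributes at most $2\rho\pi_j$. In the second, $2+D\le4(D-\eta_j)$, so it contributes at most $4\rho\pi_j$. For $j=0$, the event $\{J=0,\eta_0=0\}$ contributes $2\rho\pi_0$, and $\{J\ne0,\eta_0=1\}$ contributes at most $3\rho\pi_0$.

For the Gaussian statement, let $W$ be a white noise of intensity $P$. Put $\Gamma_j=W(1_{E_j})+\sqrt{1-\pi_j}\,g_j$, with $g_j$ independent standard normals. The processes $W(g1_{E_j})-\Gamma_jP(g1_{E_j})$ are independent and have the covariances of $(g1_{E_j})(X^j)$. Their sum differs from $W(g)-W(1)Pg$ by $\sum_j(\Gamma_j-W(1))P(g1_{E_j})$. By Cauchy–Schwarz we may take $Q=\{\sum_j\pi_j(\Gamma_j-W(1))^2\}P$. The random factor has mean $2\sum_j\pi_j(1-\pi_j)\le4\rho$. □

PROOF OF THEOREM 3.1. Take $u=1$. By (2.6), replacing each $f$ by $f1_{\{F\le1\}}$ costs at most $CV$. So we may assume $F\le1$ and $\sum_is_i^q\le V$, where $s_i=(P_iF^q)^{1/q}$. Indices with $s_i=0$ may be dropped.

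Define the integer $j_i\ge0$ by $2^{-j_i-1}<s_i^{2/q}\le2^{-j_i}$. For the $i$th observation use the partition
$$E_{ij}=\{2^{-j-1}<F\le2^{-j}\},\quad0\le j<j_i,\qquad E_{ij_i}=\{F\le2^{-j_i}\}.$$
By Markov's inequality $\rho_i:=1-P_i(E_{ij_i})\le s_i^{q-2}$, whence
$$\sum_i\rho_iP_iF^2\le\sum_is_i^q\le V.\tag{3.2}$$
Let $X_{ij}$ be independent variables with laws $P_i$, and put
$$S^jf=\sum_{i:\,j_i\ge j}\{(f1_{E_{ij}})(X_{ij})-P_i(f1_{E_{ij}})\}.$$
Let $G^j$ be independent Gaussian counterparts of the $S^j$. Apply Lemma 3.2 independently for each $i$, with $E_{ij_i}$ in the role of $E_0$. Then (2.5) and (3.2) give
$$\Delta\Big(S_n,\sum_jS^j\Big)+\Delta\Big(G_n,\sum_jG^j\Big)\le CV.$$

The functions $(i,x)\mapsto f(x)1_{E_{ij}}(x)$ satisfy (VC) with the same constants and an envelope bounded by $2^{-j}$. If $j_i=j$, then $s_i^q>2^{-(j+1)q^2/2}$. Treating $j_i>j$ and $j_i=j$ separately, we get
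$$\sum_{i:\,j_i\ge j}P_i(E_{ij})\le V2^{(j+1)q}+V2^{(j+1)q^2/2}.$$
Proposition 2.4 gives $\Delta(S^j,G^j)\le Cq^2V(j+1)2^{-j}$. Summing by (1.4) proves the first assertion. For (3.1), take $u^q=V^{-1}\sum_iEF^q(X_i)$. □

The power of $V$ in (3.1) cannot be lowered. Take $X_i=(i,\epsilon_i)$ with random signs $\epsilon_i$, and the $2^n$ functions $f(i,\epsilon)=\pm_i\,\epsilon$. Then $F=1$, one can take $V=n$, and the two expected suprema are $n$ and $n\sqrt{2/\pi}$.

For i.i.d. samples, every square integrable envelope can be treated.

THEOREM 3.3. *Assume* (VC) *and $P_i=P$, and let $R_n$ be as in* (1.3). *Then $\Delta(S_n,G_n)\le CVR_n$.*

*Conversely, let $F^*\ge0$ be nonincreasing and square integrable on $(0,1)$, and let $P$ be Lebesgue measure. For each $n$ there is a finite VC-subgraph class of dimension at most 1, with envelope $F^*$, such that*
$$\mathcal W\Big(\max_fS_nf,\ \max_fG_nf\Big)\ge cR_n.$$

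PROOF. *Upper bound.* Enlarging $\mathcal X$, we may assume $F=F^*(\Theta)$ with $\Theta$ uniform. Let $k_0=1$ and $k_m=\min(n,2^{2^{m-1}})$, stopping at $k_M=n$. Put $E_0=\{n\Theta\le1\}$ and $E_m=\{k_{m-1}<n\Theta\le k_m\}$. By (2.6), setting all functions to zero on $E_0$ costs at most $C\sqrt VR_n$. On $E_m$, $m\ge1$, we have $F\le H_m:=F^*(k_{m-1}/n)$.

Let $N_m$ be the number of observations in $E_m$, $\nu_m=EN_m$ and $P^m=P(\cdot\,|E_m)$. Then, in law,
$$S_n=\sum_{m\ge1}\{S^m+(N_m-\nu_m)P^m\},\qquad G_n=\sum_{m\ge1}\{\sqrt{\nu_m}B_m+\Gamma_mP^m\}.$$
Given the counts, the $S^m$ are independent centered sums of $N_m$ observations from $P^m$. The $B_m$ are independent $P^m$-Brownian bridges, and $(\Gamma_m)$ is an independent centered Gaussian vector with the covariance of the counts.

Conditionally on the counts, Proposition 2.4 replaces $S^m$ by $\sqrt{N_m}B_m$, at an expected cost $CVH_m\log(2+k_m)$. Since $E|\sqrt{N_m}-\sqrt{\nu_m}|\le1$, replacing $\sqrt{N_m}$ by $\sqrt{\nu_m}$ costs $C\sqrt VH_m$.

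It remains to couple the counts. Let $\bar N_m=N_0+\dots+N_m$ and $\theta_m=k_{m-1}/k_m$. Given $\bar N_m,\dots,\bar N_M$, the variable $\bar N_{m-1}$ is binomial $(\bar N_m,\theta_m)$. Generate it by the quantile transform from a new standard normal $g_m$, and set
$$\bar\Gamma_M=0,\qquad\bar\Gamma_{m-1}=\theta_m\bar\Gamma_m+\sqrt{k_m\theta_m(1-\theta_m)}\,g_m.$$
The differences $\Gamma_m=\bar\Gamma_m-\bar\Gamma_{m-1}$ have the required law. The $\mathcal W$-distance between a binomial law and the normal law with the same mean and variance is bounded by an absolute constant [Esseen (1958)]. So $e_m=E|\bar N_m-k_m-\bar\Gamma_m|$ satisfies $e_{m-1}\le\theta_me_m+C$. As $e_M=0$ and $\theta_m\le1/2$ for $m<M$, all $e_m$ are bounded by a constant. Altogether,
$$\Delta(S_n,G_n)\le C\sqrt VR_n+CV\sum_{m\ge1}H_m\log(2+k_m)\le CVR_n,$$
because $H_1\le R_n$ and $\log(2+k_m)\le C\log(k_{m-1}/k_{m-2})$ for $m\ge2$.

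*Lower bound.* Let $R_n'\ge F^*(1/n)$ be the first term of $R_n$. For the single function $f=F^*1_{(0,1/(2n))}$, the sum $S_nf$ equals a constant with probability at least $1/2$, while $G_nf$ has variance at least $R_n'^2/4$. So the distance is at least $cR_n'$.

For the second term, put $L_m=2^m$ and $r_m=2^{L_m}$. We shall choose a small absolute $\varepsilon$, and then a large absolute $m_0\ge3$. Let $M$ be the largest index with $r_M<n$, let $u_m=F^*(r_m/n)$, and let $D=\sum_{m=m_0}^Mu_mL_m$ (an empty sum being zero). Then
$$\int_{1/n}^1F^*(s)\,\frac{ds}s\le CR_n'+D,$$
so it suffices to find a class with distance at least $cD$.

Build a rooted tree with $r_{m-1}$ nodes at level $m$, for $m_0\le m\le M$. The nodes of level $m_0$ are the children of the root. For $m>m_0$, each node of level $m-1$ has $2^{L_m/4}$ children. Assign to the nodes of level $m$ disjoint intervals of length $\varepsilon L_m/n$ in $(r_{m-1}/n,r_m/n)$. A branch with intervals $I_{m_0},\dots,I_M$ defines the function $\sum_mu_m1_{I_m}\le F^*$. Two nodes either lie on no common branch, or one lies on every branch through the other. Hence no two points are shattered.

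Maximizing separately at each level gives
$$E\max_fG_nf\le\sum_mu_m\sqrt{2\varepsilon L_m\log r_{m-1}}\le\sqrt\varepsilon D.$$
Put $\delta=4\sqrt\varepsilon$, and call a node of level $m$ *full* if its interval contains at least $\delta L_m$ observations. If $\delta L_{m_0}\ge1$, the binomial probability of $\lceil\delta L_m\rceil$ is at least
$$(\varepsilon/2\delta)^{2\delta L_m}e^{-2\varepsilon L_m}\ge2^{-L_m/8},$$
provided $\varepsilon$ is small enough. Multinomial counts are negatively associated [Joag-Dev and Proschan (1983)]. So the probability that some parent has no full child is at most $\sum_{m\ge m_0}2^{L_m/4}\exp(-2^{L_m/8})$, which is less than $1/2$ for large $m_0$. Outside this event there is a branch of full nodes. Therefore $E\max_fS_nf\ge(\delta/2-\varepsilon)D$, and the two means differ by at least $(\sqrt\varepsilon-\varepsilon)D$. □

EXAMPLE 3.4. If $\Pr\{F(X)>x\}$ is regularly varying with exponent $-q<-2$, both terms of $R_n$ have the order of $F^*(1/n)$, which is that of $E\max_{i\le n}F(X_i)$. If $PF^q<\infty$ with $q>2$, then $R_n=o(n^{1/q})$. For bounded $F$, $R_n=O(\log n)$. For exponentially distributed $F$, $R_n$ has order $(\log n)^2$. In this last case the error can be much larger than the largest summand.

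**4. Almost sure behavior.** Let the $X_i$ be i.i.d. with law $P$, so that $(G_n)$ is the Kiefer process. Let $a_n>0$ be nondecreasing and regularly varying with exponent $\alpha\in(0,1/2)$. For any array $b=(b_n(m,f))$ with values in $[-\infty,\infty)$, define
$$L_b(S)=\limsup_{n\to\infty}\frac1{a_n}\ \sup_{0\le m<n,\ f\in\mathcal F}\{b_n(m,f)+S_nf-S_mf\},$$
and define $L_b(G)$ in the same way. By the zero–one law, both are a.s. constants in $[-\infty,\infty]$.

The value $-\infty$ lets $b$ select a different subclass, and different increments, for each $n$. The finite values provide arbitrary centerings, which may be far larger than $a_n$.

THEOREM 4.1. *Assume* (VC) *and $PF^2<\infty$, with $a_n$ as above. If*
$$\sum_n\Pr\{F(X)>a_n\}<\infty,\tag{4.1}$$
*then $L_b(S)=L_b(G)$ for every $b$. If $\mathcal F=-\mathcal F$, $F=\sup_f|f|$ and* (4.1) *fails, there is a $b$ with $L_b(S)=\infty$ and $L_b(G)=0$.*

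PROOF. Fix $q>1/\alpha$ and put $\psi(x)=\min(x^2,x^q)$. Since $2\alpha<1<q\alpha$, Karamata's theorem gives
$$\sum_i\psi(x/a_i)\le C'(1+\#\{i:a_i<x\}),$$
with $C'$ independent of $x$. So (4.1) implies $\sum_iE\psi(F(X)/a_i)<\infty$. The terms are nonincreasing, and therefore, for every $u>0$,
$$\lim_{N\to\infty}\sum_iE\psi\Big(\frac{F(X)}{ua_{i\vee N}}\Big)=0.\tag{4.2}$$

Let $Z_N$ and $Z_N'$ be the suprema over $n\ge N$ of the quantities defining $L_b(S)$ and $L_b(G)$. They are drifted suprema for the independent observations $(i,X_i)$ and the functions
$$(i,x)\mapsto a_n^{-1}1_{\{m<i\le n\}}f(x),\qquad n\ge N.$$
The factors $a_n^{-1}1_{\{m<i\le n\}}$ form a VC-subgraph class of bounded dimension with envelope $1/a_{i\vee N}$. So these functions satisfy (VC) with envelope $F(x)/a_{i\vee N}$ and constants independent of $N$. Apply Theorem 3.1 to finite subclasses, and use (4.2) and monotone convergence. This gives $E\arctan Z_N-E\arctan Z_N'\to0$. Since $Z_N\downarrow L_b(S)$ and $Z_N'\downarrow L_b(G)$, the two constants agree.

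For the converse, let $b_n(m,f)=0$ if $m=n-1$, and $-\infty$ otherwise. By regular variation, $\sum\Pr\{F(X)>Ma_n\}=\infty$ for every $M$. Since $\|\delta_{X_n}-P\|_{\mathcal F}\ge F(X_n)-PF$, the Borel–Cantelli lemma gives $L_b(S)=\infty$. The variables $\|G_n-G_{n-1}\|_{\mathcal F}$ are i.i.d. with moments of all orders, so $L_b(G)=0$. □

EXAMPLE 4.2. Let $K$ be bounded and supported in $[-1/2,1/2]^d$, and suppose that its translates and dilates satisfy (VC) with envelope $\|K\|_\infty$. Let $\Psi\ge0$ be any function on a countable set $T\subset\mathbf R^d$, and put
$$\|g\|_\Psi=\sup_{t\in T}\Psi(t)|g(t)|,\qquad\Psi_h(x)=\sup\{\Psi(t):t\in T,\ |t-x|\le h/2\}.$$
We take $\sup\varnothing=0$ and assume that $\Psi_h$ is finite. For continuous $K$ and $\Psi$, the choice $T=\mathbf Q^d$ gives the supremum over $\mathbf R^d$.

For $h'\le h$, the function $\Psi(t)K((\cdot-t)/h')$ is the product of $K((\cdot-t)/h')$ and a multiple of the indicator of a cube. So these functions satisfy (VC) with envelope $\|K\|_\infty\Psi_h$, and the constants do not depend on $\Psi$ or $h$.

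Now let $h_n\le h$ and $c_n$ be arbitrary, let $X$ have any law, and suppose that $\sum\Pr\{\Psi_h(X)>a_n\}<\infty$. Then
$$\limsup_n\ a_n^{-1}\big(nh_n^d\|\hat f_n-E\hat f_n\|_\Psi-c_n\big)$$
equals its counterpart for the Kiefer process. With the norming of (1.1), the series is the test of Giné, Koltchinskii and Zinn with $\Psi_h$ in place of $\Psi$. Smaller normings transfer finer a.s. expansions.

**5. The extreme terms.** We now describe how the large observations act when they do matter. The $X_i$ are i.i.d. The classes $\mathcal F_n$ satisfy (VC) with fixed $A$ and $v$ and with envelopes $F_n$, and the normalization is included in the functions. We assume:

(E) There are $c_0,q>0$ such that $n\Pr\{F_n(X)>u\}\le c_0u^{-q}$ for all $n$ and $0<u\le1$.

(N) $\sigma_n^2:=\sup_{f\in\mathcal F_n}nPf^2\to0$.

Let $b_n$ be real drifts, each bounded above, and let $Z_n=\sup_f\{b_n(f)+S_nf\}$. Take $G_n$ independent of the sample and put $\tilde G_nf=G_n(f1_{\{F_n\le1\}})$. For $I\subset\{1,\dots,n\}$ set
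$$\varphi_n(I)=E_G\sup_{f\in\mathcal F_n}\Big\{b_n(f)+\tilde G_nf+\sum_{i\in I}f(X_i)\Big\},$$
where $E_G$ integrates over $G_n$ only. Finally, let $I_\varepsilon=\{i\le n:F_n(X_i)>\varepsilon\}$.

THEOREM 5.1. *Under* (E) *and* (N), *for every $\delta>0$,*
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\Pr\{|Z_n-\varphi_n(I_\varepsilon)|>\delta\}=0.\tag{5.1}$$
*If, moreover, each $\mathcal F_n$ is VC-subgraph of dimension at most $r$, or is a union of two such classes, then*
$$Z_n-\max_{\#I\le r}\varphi_n(I)\to0\qquad\text{in probability.}\tag{5.2}$$

The number $r$ comes from the following lemma.

LEMMA 5.2. *Let $\mathcal C$ be a countable class of sets that shatters no $s$ points, and let $Q$ be a probability measure with $Q(C)\le\eta$ for all $C\in\mathcal C$. Then the probability $p$ that $s$ independent points with law $Q$ lie in a common member of $\mathcal C$ satisfies $p^{2^s}\le s2^s\eta$.*

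PROOF. Draw $2s$ independent points $x_i^0,x_i^1$, $i\le s$. For $\omega\in\{0,1\}^s$ put $x^\omega=(x_i^{\omega_i})_{i\le s}$. By $s$ applications of Cauchy–Schwarz [the box argument of Erdős (1964)], all the tuples $x^\omega$ are covered with probability at least $p^{2^s}$.

Let $C_\omega$ be the first set covering $x^\omega$, if there is one. It depends on $x^\omega$ only, so it contains one of the other $s$ points with probability at most $s\eta$. If $p^{2^s}>s2^s\eta$, there is an outcome for which every $C_\omega$ exists and contains none of the other points. These sets shatter $x_1^1,\dots,x_s^1$, a contradiction. □

PROOF OF THEOREM 5.1. Constants may here depend on $A$, $v$, $c_0$ and $q$. By the Gaussian Poincaré inequality, every drifted supremum of $\tilde G_n$ has variance at most $\sigma_n^2$.

Fix $\varepsilon\le1$ and let $\pi=\Pr\{F_n(X)>\varepsilon\}$. By (E), $n\pi$ is bounded, so $k=\#I_\varepsilon$ is stochastically bounded. Condition on $I_\varepsilon$ and on the observations it indexes. The other $n-k$ observations are i.i.d. with law $P^\circ=P(\cdot\,|F_n\le\varepsilon)$. If $S^\circ$ is their centered sum, then
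$$S_nf=S^\circ f+\sum_{i\in I_\varepsilon}f(X_i)+(n\pi-k)P^\circ f-nP(f1_{\{F_n>\varepsilon\}}).$$
By (N) and Cauchy–Schwarz, the last two terms are $o_p(1)$ uniformly in $f$.

By (E), $nP(F_n^{q+2}1_{\{F_n\le\varepsilon\}})\le C\varepsilon^2$. So, for large $n$, (3.1) with exponent $q+2$ gives
$$\Delta(S^\circ,\sqrt{n-k}\,B^\circ)\le C\varepsilon^{2/(q+2)},$$
where $B^\circ$ is a $P^\circ$-Brownian bridge. We may realize $B^\circ$ through
$$\tilde G_nf=\sqrt{n(1-\pi)}\,B^\circ f+G_n(1_{\{F_n\le\varepsilon\}})P^\circ f+G_n(f1_{\{\varepsilon<F_n\le1\}}).$$
The expected norm of the second term tends to 0. So does that of the third, by Dudley's bound: its variances are at most $\sigma_n^2$, and its envelope has bounded norm in $L_2(nP)$. Also, $E\|B^\circ\|_{\mathcal F_n}\le C$ and $\sqrt{n-k}-\sqrt{n(1-\pi)}=o_p(1)$.

Use the Lipschitz function $|\cdot-\varphi_n(I_\varepsilon)|$ and the variance bound above. The conditional mean of $|Z_n-\varphi_n(I_\varepsilon)|$ is then at most $C\varepsilon^{2/(q+2)}+o_p(1)$, which proves (5.1).

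Restricting the maximum in (5.2) to $I\subset I_\varepsilon$ changes it by at most $r\varepsilon$. So it remains to prove, for fixed $\varepsilon$, that
$$\varphi_n(I_\varepsilon)-\max\{\varphi_n(I):I\subset I_\varepsilon,\ \#I\le r\}\to0\qquad\text{in probability.}\tag{5.3}$$
If $n\pi\le\sigma_n$, then $I_\varepsilon$ is empty with probability at least $1-\sigma_n$. Otherwise, $Q=P(\cdot\,|F_n>\varepsilon)$ satisfies $Qf^2\le\sigma_n$ for all $f$. Condition on $I_\varepsilon$, with $k$ fixed. The $k$ observations it indexes are i.i.d. with law $Q$.

For $I\subset I_\varepsilon$, select a near maximizer in the definition of $\varphi_n(I)$. It is independent of the observations in $I_\varepsilon\setminus I$. Inserting it in $\varphi_n(I_\varepsilon)$ gives
$$E(\varphi_n(I)-\varphi_n(I_\varepsilon))_+\le k\sqrt{\sigma_n}\to0.$$

In the other direction, the sets $\{f>\delta\}$ have $Q$-measure at most $\sigma_n/\delta^2$. Within each class of dimension $r$, they shatter no $r+1$ points. By Lemma 5.2, with probability tending to 1, no $f$ exceeds $\delta$ at more than $r$ of the $k$ observations. On this event the supremum defining $\varphi_n(I_\varepsilon)$ is at most $k\delta$ plus the largest of the suprema defining $\varphi_n(I)$, for $I\subset I_\varepsilon$ and $\#I\le r$. Taking $E_G$ and using the variance bound, we see that the difference in (5.3) is at most $k\delta+2^k\sigma_n$. As $\delta$ is arbitrary, (5.3) follows. □

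EXAMPLE 5.3. The number $r$ in (5.2) cannot be reduced. Let $P$ be uniform on $(0,1)$, $b_n=0$ and $F_n(x)=(nx)^{-1/q}$ with $q>2$. Let $\mathcal F_n$ consist of the functions $F_n1_C$, where $C$ is a union of at most $r$ cells of a partition into intervals. This class has dimension $r$. If the partitions are fine enough, (N) holds and $Z_n$ is, up to $o_p(1)$, the sum of the $r$ largest values $F_n(X_i)$.

We return to kernel estimators, with $K$, $T$ and $\Psi$ as in Example 4.2. The law of $X$ and the sequences $h_n>0$ and $a_n>0$ are now arbitrary. Put
$$f_{n,t}=\frac{\Psi(t)}{a_n}K\Big(\frac{\cdot-t}{h_n}\Big),\qquad F_n=\frac{\|K\|_\infty\Psi_{h_n}}{a_n},\qquad m_n=E\sup_{t\in T}|\tilde G_nf_{n,t}|.$$

COROLLARY 5.4. *Suppose that $F_n$ satisfies* (E) *and that*
$$\tau_n^2:=\sup_xnE\big[F_n^2(X)1_{\{|X-x|\le h_n\}}\big]\to0.\tag{5.4}$$
*Then*
$$\frac{nh_n^d}{a_n}\|\hat f_n-E\hat f_n\|_\Psi=m_n\vee\max_{i\le n}\sup_{t\in T}|f_{n,t}(X_i)|+o_p(1).$$

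PROOF. Take $\mathcal F_n=\{\pm f_{n,t}\}$ and $b_n=0$. Condition (5.4) implies (N), so (5.1) applies. The probability that two observations indexed by $I_\varepsilon$ are within distance $h_n$ of each other is at most $c_0\varepsilon^{-q-2}\tau_n^2\to0$. Outside this event, the classes $\mathcal F^i=\{\pm f_{n,t}:|t-X_i|\le h_n/2\}$, $i\in I_\varepsilon$, are disjoint, and only members of $\mathcal F^i$ can be nonzero at $X_i$. Hence
$$\Big|\,\Big\|\tilde G_n+\sum_{i\in I_\varepsilon}\delta_{X_i}\Big\|_{\mathcal F_n}-\|\tilde G_n\|_{\mathcal F_n}\vee\max_{i\in I_\varepsilon}\|\delta_{X_i}\|_{\mathcal F_n}\Big|\le2\sum_{i\in I_\varepsilon}\|\tilde G_n\|_{\mathcal F^i}.$$
By (2.6), $E_G\|\tilde G_n\|_{\mathcal F^i}\le C\sqrt V\tau_n$. The variance of $\|\tilde G_n\|_{\mathcal F_n}$ tends to 0. Extending the maximum to all $i\le n$ changes it by at most $\varepsilon$. Now let $n\to\infty$ and then $\varepsilon\to0$. □

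REMARK 5.5. The hypotheses under which Giné, Koltchinskii and Zinn prove (1.1) imply (E) and (5.4) for large $n$. Their regularity conditions give $\Psi_{h_n}\le2\Psi$ on $\{\Psi\le a_n\}$, so (E) follows from their tail condition and the regular variation of $a_n$. They also give a uniform bound on $\Psi_{h_n}^2\varrho$, so $\tau_n^2=O(1/\log n)$. Corollary 5.4 then yields (1.1), with the Gaussian mean $m_n$ in place of the explicit constant.

## REFERENCES

Alexander, K. S. (1987). The central limit theorem for empirical processes on Vapnik–Červonenkis classes. *Ann. Probab.* **15** 178–203.

Beck, J. (1985). Lower bounds on the approximation of the multivariate empirical process. *Z. Wahrsch. Verw. Gebiete* **70** 289–306.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2016). Empirical and multiplier bootstraps for suprema of empirical processes of increasing complexity, and related Gaussian couplings. *Stochastic Process. Appl.* **126** 3632–3651.

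Chernozhukov, V., Chetverikov, D., Kato, K. and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

Dony, J. and Einmahl, U. (2006). Weighted uniform consistency of kernel density estimators with general bandwidth sequences. *Electron. J. Probab.* **11** 844–859.

Erdős, P. (1964). On extremal problems of graphs and generalized graphs. *Israel J. Math.* **2** 183–190.

Esseen, C.-G. (1958). On mean central limit theorems. *Kungl. Tekn. Högsk. Handl. Stockholm* **121**.

Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: Rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* **37** 503–522.

Giné, E., Koltchinskii, V. and Sakhanenko, L. (2004). Kernel density estimators: Convergence in distribution for weighted sup-norms. *Probab. Theory Related Fields* **130** 167–198.

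Giné, E., Koltchinskii, V. and Zinn, J. (2004). Weighted uniform consistency of kernel density estimators. *Ann. Probab.* **32** 2570–2605.

He, H. and Cheng, G. (2026). The optimal rate in the high-dimensional central limit theorem for rectangles. arXiv:2612.19649.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables, with applications. *Ann. Statist.* **11** 286–295.

Komlós, J., Major, P. and Tusnády, G. (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* **34** 33–58.

Lopes, M. E. and Masini, R. (2026). High-dimensional Gaussian and bootstrap approximation: Near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* **34** 335–343.

Sakhanenko, A. I. (1985). Estimates in an invariance principle (in Russian). *Trudy Inst. Mat. (Novosibirsk)* **5** 27–44.

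van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer, New York.
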